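# RenewIt: Nearly Optimal Private Release of User Context Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MaskIt filters a stream of $T$ user contexts, drawn from a known Markov chain, so that no output raises an adversary's belief in a sensitive state by more than $\delta$. Its utility guarantee is that it uses the better of two particular privacy checks. We show that both checks can be forced to release nothing on a chain where it suffices to suppress two states in expectation.

We present a check that competes with *all* online release-or-suppress systems. For every chain with rational transition probabilities, it is exactly $\delta$-private. In expectation it suppresses at most $1+\varepsilon$ times as many states as the best online $\delta$-private system, plus an additive $\gamma$. On inputs of length $L$ it runs in time $\mathrm{poly}(L)\,(T/\gamma)^{O(\log(1/\varepsilon))}$, which is polynomial for fixed $\varepsilon$. A quasi-polynomial variant releases a $1-\gamma$ fraction of the optimal expected number of states. Computing the optimum exactly is #P-hard.

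## 1. INTRODUCTION

Personalized applications want to know where a user is and what she is doing. She may be willing to share most of this, but not a visit to a clinic. Hiding the visit alone is not enough, because both the surrounding contexts and the act of hiding are informative.

Götz, Nath and Gehrke [13] formalized this problem. The user follows a Markov chain, a filter releases or suppresses each context as it arrives, and the adversary knows both the chain and the filter. Their MaskIt system offers two private checks. The probabilistic check flips a coin whose bias depends on the current state. The simulatable check consults only earlier outputs. Their hybrid check selects the one with the higher utility [13, Theorem 4].

A filter can do much more. It can remember the contexts that it has suppressed, and use them to balance what the next release reveals. This raises the question: *can we efficiently come close to the best of all online filters, without weakening privacy?*

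There are two obstacles. First, a general filter has exponentially many parameters. Second, privacy must hold for every output, and the constraints may be tight. An error in an estimated probability, however small, can then cause a breach.

In this paper, we overcome both obstacles with the *renewal check*. We split the stream into the gaps between releases and solve a constrained stopping problem for each gap. A final filter converts estimated probabilities into exact ones, so sampling errors affect only utility.

Earlier optimality results for suppressing Markov data concern restricted filters [13, 19] or the protection of a single initial state [19, 24, 25]. To our knowledge, ours is the first approximation scheme for arbitrary chains and sensitive states. It needs no assumption on mixing, on the smallest transition probability, or on slack in the constraints.

Our contributions are the following.

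- We give an exactly private check that is nearly optimal among all online systems (Theorem 1, proved in Sections 3 and 4).
- We show that the hybrid check can have utility $0$ when the optimum exceeds $T-2$ (Section 5.1).
- We show that computing the optimum is #P-hard, even for eight contexts and $\delta=1/4$ (Section 5.2).

The results are theoretical: the polynomials are large, and we report no experiments. We begin with the model.

## 2. PROBLEM STATEMENT

### 2.1 Model and Main Result

**User Model.** A Markov chain $X_0=\text{start},X_1,\dots,X_T$ runs over $n$ contexts, with $T\ge2$. The input lists its $T$ rational transition matrices. A *state* is a pair $v=(t,c)$ with $\Pr[X_t=c]>0$, and $t(v)$ denotes its time. We write $\Pr_v$ and $\mathbb E_v$ for the chain started at $v$. We consider only paths of positive probability.

**System Model.** An *online system* outputs $O_t\in\{X_t,\perp\}$ as a function of $X_1,\dots,X_t$ and secret coins independent of the chain. Its memory and running time are unrestricted. The adversary knows the chain and the system, and sees $O=(O_1,\dots,O_T)$.

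**Privacy.** Let $S$ be the set of sensitive contexts and let $\delta\ge0$ be rational.

DEFINITION 1 ([13]). *A system is $\delta$-private if $\Pr[X_u=s\mid O=o]\le\Pr[X_u=s]+\delta$ for all times $u$, all $s\in S$, and all possible outputs $o$.*

We work with a more general requirement. A *constraint* is a pair $(u,g)$, where $g$ is a rational-valued function on contexts with $\mathbb E\,g(X_u)\le0$. Given a list of constraints, a system is *private* if

$$\mathbb E[g(X_u);\,O=o]\le0\qquad\text{for all listed }(u,g)\text{ and all }o.\tag{1}$$

Here $\mathbb E[Y;E]$ means $\mathbb E[Y\mathbf 1_E]$. Definition 1 is the case $g(c)=\mathbf 1\{c=s\}-\Pr[X_u=s]-\delta$. Perfect privacy of a single $X_u$, and rational bounds on likelihood ratios between its values, also have this form. By summation, (1) extends to every event determined by the output.

**Utility Goal.** Utility is the expected number of released states. Let $\mathrm{OPT}$ be the supremum of the utility over all private online systems. Let $L\ge nT$ be the length of the input.

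THEOREM 1. *Let $\varepsilon$ and $\gamma$ be reciprocals of integers that are at least $2$. For every chain and list of constraints as above, there are randomized online checks with the following guarantees.*

*(a) The first suppresses at most $(1+\varepsilon)(T-\mathrm{OPT})+\gamma$ states in expectation, and runs in time $\mathrm{poly}(L)\,(T/\gamma)^{O(\log(1/\varepsilon))}$.*

*(b) The second has utility at least $(1-\gamma)\,\mathrm{OPT}$, and runs in time $\mathrm{poly}(L)\,(T/\gamma)^{O(\log T)}$.*

*Both are private for every outcome of their initialization, even if that outcome is public. In particular, for Definition 1 they are $\delta$-private with the same $\delta$ that defines $\mathrm{OPT}$.*

The expectations include the coins of the initialization. The time bounds cover the initialization and all $T$ decisions. As in the probabilistic check, we use coins of exact rational bias.

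### 2.2 Preliminaries

Let $\Delta$ be the product of the denominators of all transition probabilities. Then $\log_2\Delta\le L$, and every set of paths from a state has probability a multiple of $1/\Delta$. We write $[T]=\{1,\dots,T\}$ and $a^+=\max(a,0)$.

We use two standard facts about the ellipsoid method [16, Sections 6.4 and 4.3].

FACT 1. *Given a dimension and a bound $\ell$, the method runs in polynomial time and queries rational points. If every query is answered with a violated linear inequality of encoding length at most $\ell$, then the inequalities received have no common solution.*

FACT 2. *Given a membership oracle for a compact convex set, a ball inside it and a ball containing it, the maximum of a rational linear function over the set can be approximated within $2^{-k}$ in oracle time polynomial in $k$ and the input length.*

## 3. RENEWAL PRIVACY CHECK

In this section we reduce the problem to a single gap between releases.

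### 3.1 Gap Rules

A state $v$ is *safe* if $\mathbb E_v\,g(X_u)\le0$ for all constraints with $u\ge t(v)$. The start state is safe.

A *gap rule* at a safe state $v$ watches the chain from $v$. Using its own coins, it stops at a later safe state, at a time $\tau$, or it never stops ($\tau=\infty$). Its *flow* is the vector with coordinates

$$y(v',u,a)=\Pr\nolimits_v[\tau=t,\ X_t=c,\ X_u=a],$$

where $v'=(t,c)$ is safe, $t(v)<u\le t$, and $a$ is a context. We abbreviate $y(v',t,c)$, the probability of stopping at $v'$, by $y(v')$.

A vector $y$ is *valid* if the following hold for every constraint $(u,g)$ with $u>t(v)$:

$$\sum_a g(a)\,y(v',u,a)\le0\qquad\text{for all }v'\text{ with }t(v')>u,\tag{2}$$

$$\mathbb E_v\,g(X_u)-\sum_{t(v')\ge u}\sum_a g(a)\,y(v',u,a)-\sum_{t(v')<u}y(v')\,\mathbb E_{v'}g(X_u)\le0.\tag{3}$$

For a flow, the left side of (3) equals $\mathbb E_v[g(X_u);\tau=\infty]$. We write (2) and (3) as $Ay\le b$. Since $v$ is safe, $b\ge0$. Hence **if $y$ is valid, so is $\kappa y$ for every $\kappa\in[0,1]$.**

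A *renewal system* has a gap rule for each safe state. It runs the rule of the start state. Whenever the current rule stops, it releases the current state and starts that state's rule with fresh coins.

LEMMA 1. *A renewal system whose rules have valid flows is private.*

PROOF. Fix an output $o$ with released states $v_0=\text{start},v_1,\dots,v_k$. For a path $x$ consistent with $o$, the probability $\Pr[X=x,O=o]$ is a product of $k+1$ factors. For $i<k$, factor $i$ is the probability that the chain follows $x$ from $v_i$ to $v_{i+1}$ and the rule of $v_i$ stops there. The last factor is the probability that the chain follows $x$ from $v_k$ and the rule of $v_k$ never stops.

Each factor depends only on its own segment of $x$. So, given $O=o$, each segment is distributed as under its rule, conditioned on that rule's outcome. Inequality (1) now follows from (2) for times between releases, from (3) for times after the last release, and from safety for release times. □

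A *schedule* is a set $D\subseteq[T]$. A rule at $v$ *follows* $D$ if it stops only at times in $t(v)+D$. For a nonempty family $\mathcal F$ of schedules, let $\mathcal Y_v$ be the convex hull of the flows of deterministic rules that follow a schedule in $\mathcal F$. This polytope contains $0$. Going backwards in time, define

$$W(v)=\max\Big\{\sum_{v'}y(v')\,(1+W(v')) : y\in\mathcal Y_v,\ Ay\le b\Big\}.\tag{4}$$

Note that $W(v)\le T-t(v)$. An *$\mathcal F$-system* is an online system that, at the start and after each release, commits to a schedule in $\mathcal F$ for its next release.

LEMMA 2. *Every private $\mathcal F$-system has utility at most $W(\mathrm{start})$. For $\mathcal F=\{[T]\}$ we have $W(\mathrm{start})=\mathrm{OPT}$, and the optimum is attained.*

PROOF. Let $p(v)$ be the probability that $v$ is released, with $p(\text{start})=1$. Suppose $p(v)>0$, and condition on the release of $v$. This event depends only on the past and the coins. The future therefore has law $\Pr_v$ and is independent of both. By (1), $v$ is safe.

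Fixing the past and the coins turns the next release into a deterministic rule that follows a schedule in $\mathcal F$. Thus the conditional flow $y_v$ of the next release lies in $\mathcal Y_v$. It is valid, by (1) applied to the events that specify the release of $v$ and the next release or its absence. Hence

$$W(v)\ge\sum_{v'}y_v(v')(1+W(v')).$$

Multiply by $p(v)$ and sum over $v$. Since $\sum_v p(v)y_v(v')=p(v')$, the terms $p(v')W(v')$ cancel. This leaves $W(\text{start})\ge\sum_{v'\ne\text{start}}p(v')$, which is the utility.

Every online system is a $\{[T]\}$-system. Conversely, the maximizers in (4) define a renewal system of utility $W(\text{start})$, and it is private by Lemma 1. □

### 3.2 Short Schedules

After a long silence, a proportionally short further delay costs little. This lets us use schedules of logarithmic size.

LEMMA 3. *In time $\mathrm{poly}(T/\gamma,1/\varepsilon)$ we can sample a family $\mathcal F$ of $\mathrm{poly}(T/\gamma)$ schedules, each of size $O(\varepsilon^{-1}\log T)$, such that with probability at least $1-\gamma/(3T)$,*

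$$T-W(\mathrm{start})\le(1+\varepsilon)(T-\mathrm{OPT})+\gamma/3 .$$

PROOF. Cut the positive integers into consecutive blocks. If $k_j$ integers precede block $j$, its length is $\ell_j=1+\lfloor\varepsilon k_j/2\rfloor$. Then $O(\varepsilon^{-1}\log T)$ blocks meet $[T]$. A random schedule $D$ takes one independent uniform point from each of these blocks and drops points above $T$.

Fix $T'\le T$ and $R\subseteq[T']$. Let $\mathrm{gap}=\min(D\cap R)-1$, or $\mathrm{gap}=T'$ if $D\cap R$ is empty. Let $\mathrm{lost}=|R\cap[\mathrm{gap}]|$.

Let $\rho_j$ be the fraction of block $j$ that lies in $R$, and let $P_j$ be the probability that $D$ misses $R$ in all earlier blocks. Block $j$ contributes to $\mathrm{lost}$ only in that event. It then contributes at most $\rho_j\ell_j$, and at most $\rho_j\ell_j-1$ if its chosen point is in $R$. The first hit falls in block $j$ with probability $P_j\rho_j$, and in that case $\mathrm{gap}\ge k_j$. Therefore

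$$\mathbb E\,\mathrm{lost}\le\sum_jP_j\rho_j(\ell_j-1)\le\frac\varepsilon2\sum_jP_j\rho_jk_j\le\frac\varepsilon2\,\mathbb E\,\mathrm{gap}.$$

Let $\mathcal F$ consist of $\mathrm{poly}(T/\gamma)$ independent random schedules. There are fewer than $2^{T+1}$ pairs $(T',R)$, and $\mathrm{lost}-\frac\varepsilon2\mathrm{gap}$ lies in $[-T,T]$. By Hoeffding's inequality and a union bound, with the stated probability its average over $\mathcal F$ is at most $\gamma/(6T)$ for every pair. Assume this.

Run an optimal system in the background. At the start, and after each of our own releases, draw $D$ uniformly from $\mathcal F$ and pass on the first background release whose offset lies in $D$. This is an $\mathcal F$-system. It is private, because its output is a function of a private output and independent coins.

Let $\sigma$ be its expected number of suppressions. Condition on the background output. Apply the average bound to each of the at most $T$ gaps, with $T'$ the remaining time and $R$ the offsets of the remaining background releases. This gives

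$$\sigma-(T-\mathrm{OPT})\le\tfrac\varepsilon2\sigma+\tfrac\gamma6 .$$

Since $1/(1-\varepsilon/2)\le1+\varepsilon\le2$, the claim follows from Lemma 2. □

### 3.3 The Check

Section 4 proves the following result about a single gap. We identify rewards $r(v')$ with the vector $r$ for which $r\cdot y=\sum_{v'}r(v')y(v')$.

PROPOSITION 1. *Let $v$ be safe, and let the schedules in $\mathcal F$ have size at most $K\le T$. Let $\eta\le1/20$ be the reciprocal of an integer, and let the rewards be multiples of $\eta$ in $[0,T]$. Put*

$$\mathrm{opt}=\max\{r\cdot y:y\in\mathcal Y_v,\ Ay\le b\},\qquad m=\lceil\log_2(2T^2/\eta)\rceil .$$

*A randomized algorithm always returns a valid vector $y\ge0$ and a gap rule whose flow is exactly $\kappa y$ for some $\kappa\in[0,1]$. With probability at least $1-\eta/n$,*

$$\kappa\ge1-\eta\quad\text{and}\quad r\cdot y\ge(1-10\eta)\,\mathrm{opt}.$$

*The algorithm and the rule both run in time $\mathrm{poly}(L,1/\eta,|\mathcal F|)\,(2+K/m)^{O(m)}$.*

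For Theorem 1(a), take $\mathcal F$ from Lemma 3 and $\beta=\gamma/(3T)$. For (b), take $\mathcal F=\{[T]\}$ and $\beta=\gamma$. In both cases set $\eta=\beta/(16T)$.

> **Algorithm 1** Renewal privacy check.
>
> **initialize.** For each safe state $v$, in decreasing order of time:
> 1. For each later safe $v'$, let $r(v')$ be $\min(T,1+\hat W(v'))$, rounded down to a multiple of $\eta$.
> 2. Apply Proposition 1. Store the rule and set $\hat W(v)=r\cdot y$.
>
> **okayToRelease.** Give the current context to the rule of the last released state (initially, the start state). Return true if that rule stops now.

PROOF OF THEOREM 1. **Privacy.** Every stored rule has a valid flow $\kappa y$, whatever happens during initialization. Lemma 1 applies.

**Utility.** All of the at most $nT+1$ applications of Proposition 1 succeed with probability at least $1-2T\eta$. Assume they do. Rounding loses a factor of at most $1-\eta$, and $1+W(v')\le T$. Backward induction therefore gives

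$$\hat W(v)\ge(1-11\eta)^{T-t(v)}\,W(v).$$

The actual expected number of releases after $v$ satisfies $R(v)=\kappa\sum_{v'}y(v')(1+R(v'))$. Since $r(v')\le1+\hat W(v')$, a second induction gives $R(v)\ge(1-\eta)^{T-t(v)}\hat W(v)$.

Given $\mathcal F$, the expected utility is thus at least $(1-14T\eta)W(\text{start})\ge(1-\beta)W(\text{start})$. With Lemma 2, this proves the bound in (b). For (a), we add two terms to the bound of Lemma 3: $\beta T=\gamma/3$, and $\gamma/3$ for the event that the lemma fails.

**Efficiency.** We have $m=\Theta(\log(T/\gamma))$. In case (a), $K/m=O(1/\varepsilon)$, so $(2+K/m)^{O(m)}=(T/\gamma)^{O(\log(1/\varepsilon))}$. In case (b), $K=T$, which gives $(T/\gamma)^{O(\log T)}$. □

## 4. SOLVING A SINGLE GAP

We now prove Proposition 1. All probabilities refer to the chain started at $v$. Let $t_0=t(v)$, and let $d\le n^2T^2$ be the number of flow coordinates.

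For a path $x$ from $v$ to a safe state $v'$, let $\phi(x)\in\{0,1\}^d$ have ones exactly in the coordinates $(v',u,x_u)$. Set $\phi(x)=0$ if $x$ ends in an unsafe state. The flow of a rule is $\mathbb E[\phi(X_{\le\tau});\tau<\infty]$.

We first optimize a linear function of the flow, ignoring validity. We then estimate the resulting flows and search for a valid mixture of the estimates. Finally, we turn that estimated mixture into a true flow.

### 4.1 Optimizing a Linear Objective

Fix a rational vector $w$. On paths to a given state $v'$, the function $w\cdot\phi$ is a sum with one term per time step. The next lemma, proved in Appendix A, rounds this sum as in approximate knapsack counting [14].

LEMMA 4. *For each safe $v'=(t,c)$ with $t>t_0$, we can construct a layered graph in time polynomial in $L$, $1/\eta$ and the length of $w$. A node records a time, a context and a rounded partial sum. Each node and next context determine an edge, so each path of the chain determines a walk. The number of edges is at most $\mathrm{poly}(L,1/\eta)$, regardless of $w$. On paths to $v'$, the final rounded sum $\tilde f$ satisfies $\tilde f\le w\cdot\phi$ and*

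$$\mathbb E[\tilde f^+;X_t=c]\ge(1-\eta/T)\,\mathbb E[(w\cdot\phi(X_{\le t}))^+;X_t=c].$$

The walk is itself a Markov chain. We can therefore compute its conditional probabilities exactly, and sample from them, by dynamic programming.

Let $H_{v'}$ be the set of paths to $v'$ with $\tilde f>0$. Let $Z_t$ be $\tilde f^+$ in the graph of $(t,X_t)$ if this state is safe, and $0$ otherwise.

We also need a subroutine for unconstrained stopping. Appendix B proves the following form of it.

LEMMA 5. *Suppose a finite process has at most $K$ stopping dates and history-dependent rational rewards in $[0,1]$, and we can sample the continuation of any history. For every $m\ge1$, there is a randomized stopping rule whose expected reward is within $2K2^{-m}$ of the optimum. It uses $(2+K/m)^{O(m)}$ continuations, and time polynomial in this number, the cost of a continuation and the length of the rewards.*

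For $D\in\mathcal F$, let $J=(t_0+D)\cap[T]$. Let $h_D(w)\ge0$ be the maximum of $w\cdot y$ over flows of rules that follow $D$.

LEMMA 6. *There is a rule $\pi$ following $D$, with running time $(2+K/m)^{O(m)}$ times a polynomial, such that:*

1. *it stops at $v'$ only on paths in $H_{v'}$;*
2. *if $t(v')\in J$, then on each path in $H_{v'}$ it stops at $v'$ with probability at least $\eta/T$;*
3. *its flow $y$ satisfies $w\cdot y\ge(1-3\eta)h_D(w)$.*

PROOF. Let $V$ be the maximum of $\mathbb E Z_\tau$ over stopping times with values in $J\cup\{\infty\}$, where $Z_\infty=0$. For $t\in J$ we have $\mathbb E(w\cdot\phi(X_{\le t}))^+\le h_D(w)$. By Lemma 4, replacing this reward by $Z_t$ loses at most $(\eta/T)h_D(w)$ per date. Hence $V\ge(1-\eta)h_D(w)$.

Define the martingale

$$\Lambda_u=\mathbb E\Big[\sum_{t\in J}Z_t\ \Big|\ X_{\le u}\Big].$$

We can compute it exactly from the graphs, and $\Lambda_{t_0}\le TV$. If $\Lambda_{t_0}=0$, the rule that never stops has all three properties.

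Otherwise, tilt the process by multiplying each transition probability by $\Lambda_{u+1}/\Lambda_u$, and use the rewards $Z_t/\Lambda_t\in[0,1]$. A prefix of length $t$ has its probability multiplied by $\Lambda_t/\Lambda_{t_0}$. So every rule earns in the original problem exactly $\Lambda_{t_0}$ times what it earns in the tilted one. Prefixes with $\Lambda_t=0$ have no reward left, and on them we never stop.

Lemma 5 gives a rule with tilted loss at most $2K2^{-m}\le\eta/T$. Its original reward is therefore at least $(1-\eta)V$.

Let $\pi$ use this rule with probability $1-\eta$, and otherwise stop at a uniformly random date in $J$. In both cases, replace any stop with $Z_t=0$ by never stopping. Properties 1 and 2 are immediate. Property 3 follows because $w\cdot\phi\ge Z_t$ at every remaining stop. □

### 4.2 Estimating Flows

Rare paths may decide whether a tight constraint holds. We therefore need estimates that are accurate in every direction.

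A *stratum* is a pair $(\pi,v')$, where $\pi$ comes from Lemma 6, $t(v')\in J$, and $H=H_{v'}$ is nonempty. Let $\mathcal E$ be the set of edges used by paths in $H$, and let $p_e=\Pr[H\text{ and }e\text{ is used}]$.

To draw a *sample* of the stratum, choose $e\in\mathcal E$ uniformly, and draw a path $x$ conditioned on $H$ and on using $e$. Then $x$ is drawn with probability $\Pr[x]/\omega(x)$, where

$$\omega(x)=|\mathcal E|\Big/\sum_{e\in x}p_e^{-1}.$$

Run $\pi$ on $x$ with fresh coins. The sample is $\xi=\omega(x)\phi(x)$ if $\pi$ stops at $v'$, and $\xi=0$ otherwise. Summing $\mathbb E\xi$ over the strata of $\pi$ gives the flow of $\pi$.

LEMMA 7. *Let $B=3T^2|\mathcal E|/\eta$. For every $z\in\mathbb R^d$, every possible sample satisfies $|z\cdot\xi|\le B\,\mathbb E|z\cdot\xi|$.*

PROOF. Put $f=z\cdot\phi$ and $\mu=\mathbb E[|f|\mid H]$. The event $H$ depends only on the last node, so the walk remains Markov when conditioned on $H$.

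Consequently, the martingale $M_u=\mathbb E[f\mid H,X_{\le u}]$ equals the partial sum of $f$ plus a function of the current node. Its increment is therefore a number $c_e$ that depends only on the edge $e$ taken. Moreover,

$$\Pr[e\mid H]\,|c_e|\le\mathbb E\big[|M_u-M_{u-1}|\ \big|\ H\big]\le2\mu .$$

Since $f(x)=M_{t_0}+\sum_{e\in x}c_e$ and $|M_{t_0}|\le\mu$, we obtain

$$|f(x)|\min_{e\in x}\Pr[e\mid H]\le(2T+1)\mu .$$

Also $\omega(x)\le|\mathcal E|\min_{e\in x}p_e$. Hence $\omega(x)|f(x)|\le3T|\mathcal E|\,\mu\Pr[H]$. Finally, property 2 of Lemma 6 gives $\mathbb E|z\cdot\xi|\ge(\eta/T)\,\mu\Pr[H]$. □

A *batch* consists of $N$ independent samples of a stratum. It is *good* if

$$\Big|\frac1N\sum_j(z\cdot\xi_j)^+-\mathbb E(z\cdot\xi)^+\Big|\le\eta\,\mathbb E|z\cdot\xi|\qquad\text{for all }z.\tag{5}$$

LEMMA 8. *A batch is good except with probability $2(1+8B/\eta)^d\,e^{-N\eta^2/(2B^2)}$. If $\bar\xi$ is the mean of a good batch, then for every good batch $\xi_1,\dots,\xi_N$ of the same stratum there is $\theta\in[0,1]^N$ with*

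$$\frac1N\sum_j\theta_j\xi_j=(1-5\eta)\,\bar\xi.\tag{6}$$

PROOF. It suffices to consider $z$ in the span of the possible samples, where $\mathbb E|z\cdot\xi|$ is a norm. Its unit sphere has an $\eta/(4B)$-net of size at most $(1+8B/\eta)^d$. At each net point, Lemma 7 and Hoeffding's inequality bound the deviation in (5) by $\eta/2$, except with probability $2e^{-N\eta^2/(2B^2)}$. Moving to a net point changes each of the two averages by at most $\eta/4$. This proves the first claim.

The left sides of (6) form a compact convex set with support function $\frac1N\sum_j(z\cdot\xi_j)^+$. We must show that this is at least $(1-5\eta)\,z\cdot\bar\xi$ for every $z$. We may assume $z\cdot\bar\xi>0$.

Let $a_\pm=\mathbb E(\pm z\cdot\xi)^+$. Applying (5) to $\pm z$ gives

$$0<z\cdot\bar\xi\le(1+2\eta)a_+-(1-2\eta)a_- .$$

Thus $a_-\le2a_+$ and $z\cdot\bar\xi\le(1+2\eta)a_+$. By (5), the support function is at least $(1-3\eta)a_+$, which is at least $(1-5\eta)(1+2\eta)a_+$. □

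### 4.3 Search Algorithm

**An approximate oracle.** Given $w$, construct $\pi$ for each $D\in\mathcal F$. Draw a batch for each stratum of $\pi$, and let $\hat y$ be the sum of the batch means. Return the pair $(\pi,\hat y)$ that maximizes $w\cdot\hat y$.

All samples satisfy $w\cdot\xi\ge0$. If all batches are good, (5) and Lemma 6 therefore give

$$w\cdot\hat y\ge(1-4\eta)\,h(w),\qquad\text{where }h(w)=\max_{y\in\mathcal Y_v}w\cdot y.\tag{7}$$

Each $p_e$ is a multiple of $1/\Delta$. So the encoding length of $\hat y$ is at most $\mathrm{poly}(L,1/\eta,N)$, regardless of $w$.

**Collecting rules.** The vertices of $\mathcal Y_v$ have coordinates that are multiples of $1/\Delta$. Standard bounds for rational polytopes [16, Section 6.2] give a known $p=\mathrm{poly}(L,\log(1/\eta))$ such that $\mathrm{opt}=0$ or $2^{-p}\le\mathrm{opt}\le T$.

For each $\nu=T(1-\eta)^j$ in $[2^{-p-1},T]$, run the method of Fact 1 on a vector $\lambda$ indexed by the rows of $A$. If a query has $\lambda_i<0$, answer with $\lambda_i\ge0$. Otherwise call the oracle on $w=r-A^{\mathsf T}\lambda$. If the query violates

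$$\lambda\cdot b+(r-A^{\mathsf T}\lambda)\cdot\hat y\le\nu,\tag{8}$$

answer with this inequality. If it does not, abandon the run.

Let $(\pi_i,\hat y_i)$ be all pairs returned in all runs. Solve exactly the linear program

$$\max\ r\cdot\sum_i\alpha_i\hat y_i\quad\text{subject to}\quad\alpha\ge0,\quad\sum_i\alpha_i\le1,\quad A\sum_i\alpha_i\hat y_i\le b,\tag{9}$$

and output $y=(1-5\eta)\sum_i\alpha_i\hat y_i$. The program is feasible because $b\ge0$. The vector $y$ is always nonnegative and valid.

**Choosing $N$.** The total number of strata is polynomial in $L$, $1/\eta$, $|\mathcal F|$ and $N$. The failure probability in Lemma 8 decays exponentially in $N$. We can thus choose $N=\mathrm{poly}(L,1/\eta,|\mathcal F|)$ so that their product is at most $\eta/n$. Each batch is drawn afresh given the past, so all batches are good with probability at least $1-\eta/n$.

**Utility.** Suppose that all batches are good and $\mathrm{opt}>0$. Consider a run with

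$$(1-5\eta)\,\mathrm{opt}\le\nu<(1-4\eta)\,\mathrm{opt},$$

which our grid contains. For $\lambda\ge0$, weak duality gives $\lambda\cdot b+h(w)\ge\mathrm{opt}$. By (7) and $\lambda\cdot b\ge0$, every such query violates (8). So this run is never abandoned.

By Fact 1, no $\lambda\ge0$ satisfies (8) for all $\hat y_i$. The dual of (9) minimizes

$$\lambda\cdot b+\max_i\big((r-A^{\mathsf T}\lambda)\cdot\hat y_i\big)^+$$

over $\lambda\ge0$, so its value exceeds $\nu$. Hence $r\cdot y\ge(1-10\eta)\,\mathrm{opt}$.

### 4.4 From Estimated to Exact Flows

The mixture of the rules $\pi_i$ need not be valid, since we have checked only estimates. We therefore treat its stops as proposals. To decide on a proposal, we hide the real path among simulated ones, an idea of Dughmi and Xu [9].

> **Algorithm 2** The gap rule.
>
> 1. Choose $i$ with probability $\alpha_i$, and run $\pi_i$ on the real stream. If no $i$ is chosen, or $\pi_i$ never stops, never stop.
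> 2. Suppose $\pi_i$ stops at $v'$ on the path $x$. Draw a fresh batch for every stratum of every collected rule.
> 3. In the batch of $(\pi_i,v')$, overwrite a uniformly random entry $j^*$ with $\omega(x)\phi(x)$.
> 4. For every stratum, try to solve (6), where $\bar\xi$ is its mean stored during the search. Use a deterministic solver that is not told $i$, $v'$ or $j^*$.
> 5. If all these systems are solvable, stop now with probability $\theta_{j^*}$, taken from the stratum $(\pi_i,v')$. In all other cases, never stop.

Let $\kappa$ be the probability that all systems in step 4 are solvable for fresh batches in which nothing is overwritten.

LEMMA 9. *For every outcome of the search, the flow of Algorithm 2 is exactly $\kappa y$.*

PROOF. Fix a stratum $(\pi_i,v')$. Let $\psi(\xi)$ be the probability of stopping in step 5 when the value written in step 3 is $\xi$. The stratum contributes to the flow the vector

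$$\alpha_i\sum_{x\in H_{v'}}\Pr[x]\,\Pr[\pi_i\text{ stops at }v'\mid x]\;\psi\big(\omega(x)\phi(x)\big)\,\phi(x)=\alpha_i\,\mathbb E[\psi(\xi)\,\xi],$$

where $\xi$ is a sample of the stratum.

Overwriting an entry with an independent sample leaves the batches with their original distribution, and independent of $j^*$. By (6), the contribution therefore equals

$$\alpha_i\,\mathbb E\Big[\frac1N\sum_j\theta_j\xi_j;\ \text{all systems solvable}\Big]=\alpha_i\,\kappa\,(1-5\eta)\,\bar\xi .$$

The factor $\kappa$ is the same for all strata. Summing over them gives $\kappa y$. □

If the stored batches are good, then Lemma 8 and the choice of $N$ give $\kappa\ge1-\eta$. The search and Algorithm 2 each solve polynomially many linear programs and run the rules of Lemma 6 polynomially many times. This completes the proof of Proposition 1. □

## 5. COMPARATIVE ANALYSIS

### 5.1 Utility

Consider systems that generate each output from the current context, the earlier outputs and fresh coins. This class contains the probabilistic and simulatable checks, and so the hybrid check. All private systems in this class can be useless on the same chain.

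EXAMPLE 1. Let $\delta=1/4$, $S=\{s_1,s_2\}$ and $q=\frac34+\frac1{4T}$. The context $X_1$ is uniform on $S$. From $s_i$ the user moves to $x_i$ with probability $q$, and to $x_{3-i}$ otherwise. She then stays there.

A private system must suppress $X_1$. For a system in the above class, the output is then independent of $X_1$ given $X_2$. Any release reveals some $x_i$ and raises the belief in $s_i$ from $1/2$ to $q>3/4$. So the utility is $0$.

Now consider a system that remembers $X_1$. On seeing $X_2=x_i$, it releases the whole remaining stream with probability $1$ if $X_1\ne s_i$, and with probability $3(1-q)/q$ if $X_1=s_i$. Otherwise it releases nothing.

After a release, the beliefs about $X_1$ are $3/4$ and $1/4$. After no release, both are $1/2$ by symmetry. The system is therefore $\delta$-private. Its utility is $4(1-q)(T-1)>T-2$.

On this chain the hybrid check suppresses all $T$ states. The check of Theorem 1(a) suppresses at most $2+2\varepsilon+\gamma$ in expectation.

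### 5.2 Efficiency

The utility of the hybrid check has an explicit formula once its suppression probabilities are known. The optimal utility is much harder to evaluate.

THEOREM 2. *Computing $\mathrm{OPT}$ exactly is #P-hard under polynomial-time Turing reductions, even for Definition 1 with $\delta=1/4$ and eight contexts.*

Appendix C contains the proof. The theorem concerns the exact value, and does not rule out a fully polynomial approximation scheme.

## 6. RELATED WORK

The closest work is MaskIt [13]. We take from it the model, the privacy definition, and the observation that releases separate the adversary's inference into segments. Later work studies a game against an adaptive adversary [22], or permits fake contexts [26]. Neither gives our guarantee in the release-or-suppress model.

Ye, Cho and El Rouayheb [24] give a sequential erasure mechanism with perfect privacy. It is optimal for a Markov chain when only the first position is protected. Ye, Liu, Parag and El Rouayheb [25] connect this case to stopping times. Massny, Bitar, Ye and El Rouayheb [19] characterize optimal mechanisms that treat each sample separately, for a binary chain and a likelihood-ratio bound on one initial sample. These results are exact in their settings. Theorem 1 is approximate, but it allows any alphabet, protects any number of times, and competes with all online systems.

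Babichenko, Talgam-Cohen and Zabarnyi [2] approximate static signaling under constraints on posteriors. They assume a constant number of states, and either allow small violations or assume strict feasibility.

Several of our tools come from elsewhere. The search follows Carr and Vempala's use of an approximation algorithm as a separation oracle [5]. The tilt in Lemma 6 is a change of measure as in Jamshidian's multiplicative dual [18]. Lemma 8 is the empirical method for approximating zonoids [4]. The planting step adapts [9] to an online setting with importance weights. The hardness proof follows the approach of Gopalan, Nisan and Roughgarden to Chow parameters [15].

Chen and Goldberg [7] give an approximation scheme for general path-dependent stopping; see also [1]. Their exponent grows with the inverse accuracy, and we need inverse-polynomial accuracy in each gap. Lemma 5 combines the dual iteration of Chen and Glasserman [6], a threshold argument in the style of Hill and Kertz [17], and multilevel Monte Carlo [12], which has been applied to nested expectations in [3, 21]. We prove it in full, but use it only as a subroutine and do not count it among our contributions.

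## 7. CONCLUSIONS

For a known Markov chain, the renewal check comes close to the best online release-or-suppress system while keeping privacy exact. The stopping subroutine is its only component that is not fully polynomial, and it is used as a black box. Any faster subroutine speeds up both parts of Theorem 1. We have not addressed offline systems, or adversaries with only partial knowledge of the chain.

## 8. REFERENCES

[1] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

[2] Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi. Bayesian persuasion under ex ante and ex post constraints. arXiv:2012.03272, 2020.

[3] C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

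[4] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

[5] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20, 2002.

[6] N. Chen and P. Glasserman. Additive and multiplicative duals for American option pricing. *Finance and Stochastics*, 11, 2007.

[7] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[8] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17, 1988.

[9] S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. In *STOC*, 2016.

[10] M. B. Haugh and L. Kogan. Pricing American options: A duality approach. *Operations Research*, 52, 2004.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

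[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[13] M. Götz, S. Nath, and J. Gehrke. MaskIt: Privately releasing user context streams for personalized mobile applications. In *SIGMOD*, 2012.

[14] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #Knapsack and related counting problems. In *FOCS*, 2011.

[15] P. Gopalan, N. Nisan, and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. In *EC*, 2015.

[16] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the AMS*, 278, 1983.

[18] F. Jamshidian. The duality of optimal exercise and domineering claims: A Doob–Meyer decomposition approach to the Snell envelope. *Stochastics*, 79, 2007.

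[19] L. Massny, R. Bitar, F. Ye, and S. El Rouayheb. The right to be forgotten under correlation: Privacy–utility tradeoffs. arXiv:2610.17088, 2026.

[20] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 12, 2002.

[21] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095, 2023.

[22] W. Wang and Q. Zhang. A stochastic game for privacy preserving context sensing on mobile phone. In *INFOCOM*, 2014.

[23] J. L. Snell. Applications of martingale system theorems. *Transactions of the AMS*, 73, 1952.

[24] F. Ye, H. Cho, and S. El Rouayheb. Mechanisms for hiding sensitive genotypes with information-theoretic privacy. *IEEE Transactions on Information Theory*, 68, 2022.

[25] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857, 2026.

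[26] L. Zhang, Z. Cai, and X. Wang. FakeMask: A novel privacy preserving approach for smartphones. *IEEE Transactions on Network and Service Management*, 13, 2016.

## APPENDIX

## A. ROUNDING THE PARTIAL SUMS

PROOF OF LEMMA 4. Let $\sigma=\eta/T^2$ and $s_{t_0}=0$. Given the rounded sum $s_{u-1}$, put $s'=s_{u-1}+w(v',u,X_u)$. For each context $a$, let

$$F_a(z)=\Pr[X_u=a,\ s'\ge z].$$

At each value $z$ that $s'$ attains together with $X_u=a$, we have $F_a(z)\in[1/\Delta,1]$. Group these values by $\lfloor\log_{1+\sigma}(\Delta F_a(z))\rfloor$.

The *breakpoints* for $a$ are the largest value of each group and the smallest value overall. There are $O(1+\sigma^{-1}\log\Delta)$ of them. Let $s_u$ be the largest breakpoint for $X_u$ that is at most $s'$. This defines the graph layer by layer within the stated bounds, and $\tilde f=s_t\le w\cdot\phi$ on paths to $v'$.

If $z$ is an attained value and $z'$ is the largest value of its group, then

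$$\Pr[X_u=a,\ s_u\ge z]\ge F_a(z')\ge F_a(z)/(1+\sigma).$$

The resulting bound extends to all real $z$ by passing to the next attained value.

Given $X_u$, the later terms and $X_t$ are independent of the past. Consider the total sum with rounding performed only before time $u$. Rounding also at time $u$ multiplies each probability $\Pr[X_t=c,\ \text{total}\ge z]$ by at least $1/(1+\sigma)$. After at most $T$ steps the factor is at least $(1+\sigma)^{-T}\ge1-\eta/T$. Integrating over $z>0$ proves the lemma. □

## B. THE STOPPING SUBROUTINE

PROOF OF LEMMA 5. Number the dates $1,\dots,K$, with rewards $Z_i$, and write $\mathbb E_i$ for expectation given the history at date $i$. The optimal values are $V_K=Z_K$ and $V_i=\max(Z_i,\mathbb E_iV_{i+1})$. They form the least supermartingale that dominates $Z$ [23].

**Upper bounds.** Following [6], which builds on [10, 20], define $U^0_i=1$, $\bar U^j_i=\mathbb E_iU^j_{i+1}$, and

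$$U^{j+1}_i=\mathbb E_i\Big[\max_{l\ge i}\Big(Z_l-\sum_{k=i}^{l-1}(U^j_{k+1}-\bar U^j_k)\Big)\Big].\tag{10}$$

We show by induction that $U^j$ is a supermartingale with $V\le U^j\le V+2^{-j}$. This is clear for $j=0$. Write $U=U^j$ and $\Gamma=2^{-j}$.

The maximum $Y_i$ in (10) satisfies $Y_i=\max(Z_i,\ Y_{i+1}-U_{i+1}+\bar U_i)$. So $U^{j+1}$ is a supermartingale that dominates $Z$, and hence dominates $V$.

For the upper bound, fix $i$ and put

$$I_l=\sum_{k=i}^{l-1}(U_k-\bar U_k),\qquad C_l=I_l+U_l-Z_l,\qquad a=U_i-V_i\in[0,\Gamma].$$

The sequence $I_l$ is nondecreasing, $I_{l+1}$ is known at date $l$, and $C_l\ge I_l\ge0$. Also $Y_i=U_i-\min_lC_l$.

For $\theta\ge0$, let $\tau$ be the first date $l\ge i$ at which $C_l\le\theta$, or $l=K$, or $I_{l+1}>\theta$. Then $I_\tau\le\theta$. Moreover, $\min_lC_l\le\theta$ implies $C_\tau\le\theta$. Since $U+I$ is a martingale and $V$ is a supermartingale,

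$$a\le\mathbb E_i[I_\tau+U_\tau-V_\tau]\le\theta+\Gamma\,\Pr\nolimits_i[\min_lC_l>\theta].$$

Integrating over $\theta\in[0,a]$ gives $\mathbb E_i\min_lC_l\ge a^2/(2\Gamma)$. Hence $U^{j+1}_i-V_i\le a-a^2/(2\Gamma)\le\Gamma/2$.

**Evaluation.** Give $U^j_i$ rank $2j$ and $\bar U^j_i$ rank $2j+1$. All these quantities lie in $[0,2]$. A quantity of positive rank at date $i$ has the form $\mathbb E_iG$. Here $G$ depends on the continuation and on quantities of lower rank at dates $l\ge i$, at most two per date. Perturbing these quantities changes $G$ by at most the sum of the perturbations. Also $|G|\le2(K-i+1)$.

Let $e(\rho,i)=10^\rho\binom{K-i+\rho}{\rho}$. For each $\ell\ge0$ and each quantity of rank at most $\rho$ at date $i$, we construct a *level-$\ell$ estimate*. At every history, it has root-mean-square error at most $e(\rho,i)2^{-\ell}$ and uses at most $e(\rho,i)16^\ell$ continuations.

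Rank $0$ is exact. For rank $\rho\ge1$, let

$$s=\sum_{l\ge i}e(\rho-1,l)=e(\rho,i)/10 .$$

On a sampled continuation, let $G_j$ be $G$ evaluated with fresh level-$j$ estimates of its arguments, and let $G_{-1}=0$. For $j=0,\dots,\ell$, average $8^{\ell-j}$ independent copies of $G_j-G_{j-1}$, where the two terms of a copy share their continuation. The estimate is the sum of these averages.

By induction and the triangle inequality, $\|G_j-G\|_2\le2s2^{-j}$ for all $j\ge-1$. The bias is thus at most $2s2^{-\ell}$. The variance is at most

$$\sum_{j\le\ell}36s^2\,4^{-j}8^{j-\ell}\le72s^2\,4^{-\ell}.$$

So the error is at most $10s2^{-\ell}$. A copy at level $j$ uses at most $5s16^j$ continuations. The total is at most $\sum_{j\le\ell}8^{\ell-j}\,5s16^j\le10s16^\ell$, as required.

**The rule.** At each date $i<K$, estimate $\bar U^m_i$ at the least level $\ell$ with $e(2m+1,1)2^{-\ell}\le2^{-m}$. Stop if $Z_i$ is at least the estimate. At date $K$, stop in any case.

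The estimate differs from $\mathbb E_iV_{i+1}$ by at most $2\cdot2^{-m}$ in expectation. By telescoping, the loss of the rule is the expected sum, over the dates reached, of $V_i$ minus the value of the action taken. That value is $Z_i$ for stopping and $\mathbb E_iV_{i+1}$ for continuing. Each term is at most the error of the estimate, so the loss is at most $2K2^{-m}$.

The number of continuations is at most $16K\,e(2m+1,1)^5\,16^m=(2+K/m)^{O(m)}$. All operations are additions, comparisons and divisions by powers of two, so the numbers involved have polynomial length. □

## C. HARDNESS OF THE OPTIMUM

PROOF OF THEOREM 2. Let $I=(I_1,\dots,I_k)$ be uniform bits. For rational $\theta\in[\frac13,\frac34]^k$, define

$$\Phi(\theta)=\max\big\{\mathbb E\,q(I)\ :\ q:\{0,1\}^k\to[0,1],\ \ \mathbb E[q(I)I_i]\le\theta_i\,\mathbb E\,q(I)\text{ for all }i\big\}.$$

**Evaluating $\Phi$ from $\mathrm{OPT}$.** By symmetry, we may assume that $\theta$ is nonincreasing. Put $\beta_0=1$, $\beta_i=2\theta_i-\frac12$ and $T=k+1$.

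The user starts alive. At each time $i\le k$, a living user survives with probability $\beta_i/\beta_{i-1}$. A survivor is in context *one* with probability $1/2$, and in each of four *zero* contexts with probability $1/8$. A dead user stays dead and is uniform on two *dead* contexts. At time $k+1$, a living user moves to $x$ with probability $1/5$ and otherwise dies. All contexts except $x$ are sensitive.

Every sensitive state has prior at most $1/2$, so only $x$ can be released. The fully suppressed output then has probability at least $4/5$. Its posteriors are at most $5/4$ times the priors, so it is never a breach.

Given $X_T=x$, the bits along the path are uniform. Let $q(I)$ be the probability of release given these bits and $X_T=x$. Privacy for *one* at time $i$ is exactly the condition $\mathbb E[qI_i]\le\theta_i\mathbb E q$.

Conversely, releasing with any such probability $q(I)$ is private. Each *zero* context then has posterior at most $1/4$, and each *dead* context has posterior $0$. Thus $\mathrm{OPT}=\beta_k\Phi(\theta)/5$.

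**Counting from $\Phi$.** Let $\mathcal P$ be the polytope of points $(y_0,y)$ such that $y_0/3\le y_i\le3y_0/4$ for all $i$, and some $q$ with values in $[0,1]$ has $\mathbb Eq=y_0$ and $\mathbb E[qI_i]\le y_i$ for all $i$.

A nonzero point that satisfies the first condition lies in $\mathcal P$ exactly when $y_0\le\Phi(y/y_0)$, because $q$ can be scaled down. So we have a membership oracle. The polytope lies in the unit cube. Constant functions $q$ show that it contains the ball of radius $1/100$ around $(0.5,0.3,\dots,0.3)$. Fact 2 therefore applies.

Counting the solutions of a knapsack instance is #P-hard (see [8]). Take an instance with $k-2$ positive integer weights of sum $\Sigma$, and an integer capacity $0\le c\le\Sigma$. Add two items of weight $\Sigma+1$, call the resulting weight vector $a$, and let $j=2\Sigma+2+c$. Then $\Pr[a\cdot I\le j]$ equals $3/4$ plus a quarter of the fraction of solutions.

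For $l\in\{j,j+1\}$, we claim that

$$\max_{\mathcal P}\,(l\,y_0-a\cdot y)=\mathbb E(l-a\cdot I)^+ .$$

The upper bound holds because $a\cdot y\ge\mathbb E[q\,a\cdot I]$. For equality, take $q=\mathbf 1\{a\cdot I\le l\}$ and $y_i=\mathbb E[qI_i]$. Then $y_0\ge3/4$, so

$$y_0/3\le y_0-\tfrac12\le y_i\le\tfrac12\le3y_0/4,$$

and this point lies in $\mathcal P$.

Both maxima are multiples of $2^{-k}$, so Fact 2 determines them exactly. Their difference is $\Pr[a\cdot I\le j]$, which gives the number of solutions. □
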